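\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,times}
\usepackage[numbers]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cH{\mathcal{H}}
\def\cL{\mathcal{L}}
\def\AUC{\mathrm{AUC}}
\def\fl{\mathrm{flat}}

\title{Agnostic AUC Maximization against\\ Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for deep AUC maximization concern a surrogate loss, and they either stop at stationary points or assume a Polyak-\L{}ojasiewicz (PL) condition. We give a guarantee for the true AUC with no assumption on the labels or on the training landscape. The benchmark consists of networks of any width and depth with analytic activations, bounded total spectral norm, and input gradients bounded away from zero. For Gaussian features in dimension $d$ and a positive rate $p$, a stochastic primal-dual algorithm returns a scorer whose AUC is within $\epsilon$ of the best such network, in time $d^{O(\log^2(1/(p\epsilon)))}$. The exponent $\log^2(1/\epsilon)$ cannot be improved by statistical query algorithms, which need $d^{\Omega(1/\epsilon^2)}$ to match the classification accuracy of the same networks. At constant depth, quasi-polynomial time suffices even when the majority class comes from an unknown noisy generative network and the minority class is arbitrary. The main step is a dimension-free regularity theorem for the rank of a deep network's score.
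\end{abstract}

\section{Introduction}
Deep networks are widely used as scoring functions when one class is rare, as in medical screening and fraud detection. Accuracy says little in these problems. The usual criterion is the area under the ROC curve (AUC), which measures how often a positive example outranks a negative one.

Stochastic AUC maximization was first developed for linear scorers \citep{zhao,gao13,ying}. Liu, Yuan, Ying and Yang \citep{liu} asked for provable algorithms when the scorer is a deep network. They showed that a primal-dual method minimizes the square surrogate in $\widetilde O(1/(\mu^2\epsilon))$ steps under a PL condition with parameter $\mu$. Two gaps separate this from a guarantee on the AUC. First, consistency of a surrogate \citep{gao15} refers to its minimum over all measurable scorers. It does not compare the surrogate minimizer in a class of networks with the best-ranking network in that class. Second, the PL condition assumes that all stationary points are global minima, and this is the computational difficulty at issue. We therefore ask:

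\textbf{Can a stochastic algorithm match the true AUC of the best deep network, with no assumption on the labels or on the training landscape?}

Experience with classification is discouraging. Even for Gaussian features and linear scorers, matching the best accuracy to within $\epsilon$ costs $d^{\Omega(1/\epsilon^2)}$ in the statistical query (SQ) model \citep{dkpz}. Any method that matches the ROC curve one threshold at a time faces this barrier.

The AUC, however, depends on a scorer $h$ only through its \emph{rank function}, which maps $x$ to the quantile of $h(x)$ among the scores of a reference population. We prove that the rank function of a deep network is essentially as smooth as the network itself, provided the network has no flat regions. The bounds involve neither the dimension, the width, nor the number of residual blocks. Our contributions are as follows.
\begin{itemize}
\item For Gaussian features and arbitrary labels, we match the AUC of every smooth network with bounded total spectral norm and no flat regions, in time $d^{O(\log^2(1/(p\epsilon)))}$ (Theorem~\ref{thm:gauss}). Invertible residual networks of any width and depth are an example. For networks with flat regions, we lose at most twice the probability of those regions.
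\item For networks of constant depth, we obtain quasi-polynomial time when the majority class is the output of an unknown Lipschitz generator plus Gaussian noise. Nothing is assumed about the minority class, and the number of minority examples used is independent of $p$ (Theorem~\ref{thm:gen}).
\item We show that no SQ algorithm improves the exponent $\log^2(1/\epsilon)$. Without smoothness, or without the allowance for flat regions, the exponent is at least of order $1/\epsilon$ (Theorem~\ref{thm:lb}).
\end{itemize}
We know of no earlier quasi-polynomial agnostic guarantee for the true AUC against deep networks. As is common in agnostic learning, the algorithm is improper. Networks are the benchmark, and the output is a polynomial followed by a lookup table.

\section{Related Work}
{\bf Stochastic AUC Maximization.} The saddle-point form of the square surrogate is due to Ying, Wen and Lyu \citep{ying}. It underlies the method of \citep{liu} and later refinements under the PL condition \citep{guo}; see \citep{survey} for a survey. These results bound a surrogate gap or a gradient norm. Exact maximization of the empirical AUC is NP-hard already for linear scorers \citep{zs}.

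{\bf Agnostic Learning by Polynomials.} We follow the strategy of Kalai et al.\ \citep{kkms}: approximate the benchmark by polynomials and then solve a convex problem. For Gaussian classification, the degree is polynomial in $1/\epsilon$ and in the surface area \citep{kos,psw}, and this dependence on $\epsilon$ is necessary \citep{dkpz}. Smoothed agnostic learning \citep{ckkms,kw} lowers the degree by perturbing the input of the benchmark. Our benchmark is not perturbed. For real-valued losses, quasi-polynomial algorithms are known for sigmoids and shallow networks \citep{ggk,kw}, and for random networks with an exponent that grows with depth \citep{dsv}. Approximating a network does not by itself control its AUC, since the rank function also involves the distribution of its scores.

{\bf Techniques We Borrow.} Proving smoothness of a density by repeated Gaussian integration by parts is Malliavin's method \citep{nualart}. We combine it with the cutoffs of Ehrenpreis and H\"ormander \citep{hormander} and with a width-free derivative bound. Our convex problem is assembled from the stochastic dominance constraints of \citep{dr}; its finite-sample analogue is the permutahedron relaxation of ranks \citep{blondel}. One-sided polynomial approximation comes from reliable learning \citep{kt}. The lower bounds use hidden directions and duality as in \citep{dks,dkpz}, and periodic labels as in \citep{szb}.

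\section{Preliminaries and Notations}
We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm of a tensor. Derivatives of scorers are taken with respect to the input. The standard Gaussian measure on $\R^d$ is $\gamma$. Let $(x,y)\in\R^d\times\{\pm1\}$ be a random example, with $p=\Pr(y=1)\in(0,1/2]$. Let $P$ and $P_-$ be the laws of $x$ given $y=1$ and $y=-1$. For independent $x\sim P$ and $x'\sim P_-$,
\[
\AUC(h)=\Pr(h(x)>h(x'))+\tfrac12\Pr(h(x)=h(x')).
\]
The \emph{reference distribution} $Q=\pi_0 P+(1-\pi_0)P_-$ is either the majority class ($\pi_0=0$) or the feature marginal ($\pi_0=p$). The rank function of $h$ is
\[
R_h(x)=Q\{x':h(x')<h(x)\}+\tfrac12Q\{x':h(x')=h(x)\}.
\]
It determines the AUC through
\begin{equation}\label{eq:A}
A(h):=\E_PR_h=\pi_0/2+(1-\pi_0)\AUC(h).
\end{equation}

We first replace the maximization of $A$ by a concave problem. For an integer $M\ge1$ and a bounded function $q$, let
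\[
J(q)=\E_P\min(q,1)-M\,\Gamma(q),\qquad
\Gamma(q)=\max_{t\in[0,1]}\Big\{\E_Q(q-t)_+-\tfrac12(1-t)^2\Big\}.
\]
All proofs are in the appendix.

\begin{prop}\label{prop:saddle}
(i) If $0\le\rho\le R_h$ for some scorer $h$, then every bounded $q$ satisfies
\[
J(q)\ge \E_P\rho-\E_P(\rho-q)_+-M\,\E_Q(q-\rho)_+ .
\]
(ii) If $q$ takes finitely many values, all in $[0,1]$, then $A(\phi\circ q)\ge J(q)-1/M$ for some $\phi:\R\to\R$.
\end{prop}
\textbf{Remark}: It is therefore enough to maximize $J$ over a linear space that approximates the rank functions of the benchmark. The space need not approximate their level sets.

Our benchmark $\cH_\Lambda$, for $\Lambda\ge1$, consists of the networks
\begin{equation}\label{eq:net}
u_0=x,\qquad u_l=S_lu_{l-1}+V_l\,\sigma(W_lu_{l-1}+b_l)\quad(1\le l\le D),\qquad h(x)=u_D\in\R,
\end{equation}
where $\sigma$ acts coordinatewise and
\[
\|S_l\|\le1,\qquad \|W_l\|\le\Lambda,\qquad \sum_{l}\|V_l\|\le\Lambda,\qquad \|\sigma^{(j)}\|_\infty\le j!\,\Lambda^j\quad(j\ge1).
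\]
The depth, widths and biases are unrestricted. The class contains feedforward networks ($S_l=0$) and residual networks ($S_l=I$). By Cauchy's estimate, the condition on $\sigma$ holds for some $\Lambda$ whenever $\sigma'$ is bounded and holomorphic on a strip around $\R$. This covers tanh, sigmoid, softplus, GELU and SiLU.

The AUC does not change when $h$ is scaled down, so upper bounds on the weights must be paired with a lower normalization, much like a margin in classification. For $c\in(0,1]$ we use
\[
\fl_c(h)=Q\{x:\|\nabla h(x)\|<c\}.
\]
Call $h\in\cH_\Lambda$ an \emph{invertible residual network} \citep{ires} if $S_l=I$ and $\kappa_l:=\|\sigma'\|_\infty\|V_l\|\|W_l\|\le1/2$ for $l<D$, while $V_D=0$ and $S_D$ is a unit row vector. Then $\|\nabla h\|\ge\prod_{l<D}(1-\kappa_l)\ge e^{-2\Lambda^3}$ everywhere. Hence $\fl_c(h)=0$ for $c=e^{-2\Lambda^3}$.

Each of our upper bounds uses one of the following two conditions.
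\begin{ass}\label{ass}
(a) $Q=\gamma$ and $\|dP/dQ\|_{L^2(Q)}\le K$.
(b) $Q$ is the law of $G(\zeta)+\xi$. Here $\zeta$ and $\xi$ are independent standard Gaussian vectors, $\zeta$ has any dimension, and $G$ is an unknown $\Lambda$-Lipschitz map with $\|\E G(\zeta)\|_\infty\le\Lambda$.
\end{ass}
\textbf{Remark}: If the feature marginal is $\gamma$, then (a) holds with $K=p^{-1/2}$ for all labels, because $dP/dQ\le1/p$. Condition (b) with $Q=P_-$ leaves $P$ unrestricted. Any constant noise level reduces to (b) by rescaling.

The next two lemmas are the core of the analysis.
\begin{lem}[Derivatives of a deep network]\label{lem:der}
Let $a=2\Lambda^2e^{2\Lambda^3}$. Every $h\in\cH_\Lambda$ satisfies
\begin{equation}\label{eq:der}
\|\nabla^kh(x)\|_F\le k!\,a^k\qquad\text{for all }x\in\R^d\text{ and }k\ge1.
\end{equation}
\end{lem}

\begin{lem}[Regularity of the rank]\label{lem:rank}
Let $Q$ be the law of $Z+\xi$, where $\xi\sim\gamma$ is independent of $Z$, and let $h$ satisfy \eqref{eq:der}. For every integer $m\ge1$ there is a nonnegative $F\in C^m(\R)$ such that
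\[
R_h-\fl_c(h)\le F\circ h\le R_h\ \text{ on }\R^d,\qquad \|F^{(j)}\|_\infty\le(\beta m)^j\quad(1\le j\le m).
\]
Here $\beta\ge1$ is bounded by a fixed polynomial in $a/c$.
\end{lem}
\textbf{Remark}: Only spectral norms of the weights are bounded, yet Lemma~\ref{lem:der} controls Frobenius norms of the derivatives. Both Gaussian integration by parts and Hermite expansions need this stronger norm.

{\bf Warmup.} We first explain why we do not build on the PL condition. With scores in $[0,1]$, as in \citep{liu}, the square surrogate is bounded. Suppose it has a Lipschitz gradient and satisfies the PL condition on the whole parameter space. Along gradient \emph{ascent} flow, its optimality gap $\Delta$ then obeys $\Delta'\ge2\mu\Delta$, and boundedness forces $\Delta\equiv0$. For a nonconstant objective the condition can thus hold only on part of the space.

To see what replaces it, take $Q=\gamma$ and $h(x)=\langle v,x\rangle$ with $\|v\|=1$. The thresholds of $h$ are discontinuous, but $R_h=\Phi\circ h$ is analytic, where $\Phi$ is the Gaussian distribution function. For a deep network the law of the score has no closed form, and it can be singular at critical values. Lemma~\ref{lem:rank} shows that small gradients are the only obstruction.

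\section{Algorithms and Theoretical Analysis}
One algorithm serves both parts of Assumption~\ref{ass}. Running times count arithmetic operations and draws from $P$ and $Q$. In a labeled stream, a draw from $P$ takes $1/p$ examples on average.

\subsection{Rank Primal-Dual Stochastic Gradient}
Let $\Psi(x)$ list the Hermite polynomials of degree at most $k$, orthonormal under $\gamma$. Given integers $N$ and $M$, define
\[
\psi(x)=\begin{cases}(\Psi(x),0)&\text{if }\|\Psi(x)\|^2\le NM^2,\\ (0,1)&\text{otherwise,}\end{cases}
\qquad q_\theta(x)=\langle\theta,\psi(x)\rangle .
\]
The primal variable lies in $\Theta=\{\|\theta\|^2\le2N\}$. The dual variable $\alpha$ lies in the probability simplex $\mathcal A$ over the thresholds $t_j=j/M$, $0\le j\le M$. Algorithm~\ref{alg} is applied to
\[
\cL(\theta,\alpha;x,x')=\min(q_\theta(x),1)-M\sum_{j=0}^M\alpha_j\Big[(q_\theta(x')-t_j)_+-\tfrac12(1-t_j)^2\Big],
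\]
which is concave in $\theta$ and linear in $\alpha$. Each example is used once.

\begin{algorithm}[h]
\caption{Rank Primal-Dual Stochastic Gradient (RPD-SG)}\label{alg}
\begin{algorithmic}[1]
\STATE Input $k,N,M$. Set $T=N^3M^7$, $\eta=N^{-2}M^{-6}$, $\theta^1=0$, and let $\alpha^1$ be uniform
\FOR{$i=1,\dots,T$}
\STATE Draw $x\sim P$ and $x'\sim Q$
\STATE $\theta^{i+1}=\Pi_\Theta[\theta^i+\eta\,\partial_\theta\cL(\theta^i,\alpha^i;x,x')]$
\STATE $\alpha^{i+1}=\Pi_{\mathcal A}[\alpha^i-\eta\nabla_\alpha\cL(\theta^i,\alpha^i;x,x')]$
\ENDFOR
\STATE Let $\bar\theta=\frac1T\sum_{i=1}^T\theta^i$. Let $\bar q$ be $q_{\bar\theta}$ clipped to $[0,1]$ and rounded down to a multiple of $1/M$
\STATE On $T$ fresh draws from each of $P$ and $Q$, record the frequencies $\hat P_t,\hat Q_t$ of the events $\{\bar q=t\}$
\RETURN $\hat h(x)=\hat P_{\bar q(x)}/(\hat P_{\bar q(x)}+\hat Q_{\bar q(x)})$, with $0/0=0$
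\end{algorithmic}
\end{algorithm}

\begin{lem}[Analysis of Algorithm~\ref{alg}]\label{lem:alg}
Suppose $N\ge(d+1)^k$ and $\E_Q\|\Psi\|^2\le N$. Let $0\le\rho\le R_h$ for some scorer $h$, and let $q$ be a polynomial of degree at most $k$ with $\|q\|^2_{L^2(\gamma)}\le N$. Then Algorithm~\ref{alg} runs in time $\mathrm{poly}(N,M)$, and for an absolute constant $C_0$,
\[
\E A(\hat h)\ge\E_P\rho-\E_P(\rho-q)_+-M\,\E_Q(q-\rho)_+-C_0/M .
\]
\end{lem}
From now on $\epsilon\in(0,1/2]$ and $M=\lceil2(C_0+2)/\epsilon\rceil$.

\begin{thm}\label{thm:gauss}
Suppose Assumption~\ref{ass}(a) holds, and let $c\in(0,1]$. There is $C=(e^{\Lambda^3}/c)^{O(1)}$ such that Algorithm~\ref{alg}, with $k=\lceil C\log^2(K/\epsilon)\rceil$ and $N=(d+1)^k$, satisfies
\begin{equation}\label{eq:main}
\E\,\AUC(\hat h)\ \ge\ \AUC(h)-2\,\fl_c(h)-\epsilon
\end{equation}
for every $h\in\cH_\Lambda$. Its running time is $(d+1)^{O(k)}$.
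\end{thm}
\textbf{Remark}: Fix $\Lambda$, and let the features be Gaussian and the labels arbitrary. Then we come within $\epsilon$ of the best invertible residual network, of any width and depth, in time $d^{O(\log^2(1/(p\epsilon)))}$. This is quasi-polynomial in $d$, $1/\epsilon$ and $1/p$. The class contains all unit linear scorers, so matching its classification accuracy has SQ complexity $d^{\Omega(1/\epsilon^2)}$ \citep{dkpz}.

\subsection{An Unknown Generator and an Arbitrary Minority Class}
A rare class may live where the majority has almost no mass. An approximation in $L^2(Q)$ says nothing there. We instead construct a polynomial that lies above $F\circ h$ at every point and is close to it on average under $Q$.

\begin{thm}\label{thm:gen}
Suppose Assumption~\ref{ass}(b) holds. Let $c\in(0,1]$, $D\ge1$ and $B\ge\max(d,2)$. There is $C=C(\Lambda,c,D)$ such that Algorithm~\ref{alg}, with $k=\lceil C\log^C(B/\epsilon)\rceil$ and $N=\lceil Cdk\rceil^{2k}$, satisfies \eqref{eq:main} for every $h\in\cH_\Lambda$ of depth at most $D$ whose layers have width at most $B$. For fixed $\Lambda,c,D$, its running time is $\exp(\log^{O(1)}(B/\epsilon))$.
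\end{thm}
\textbf{Remark}: The generator may be a ReLU network of any size, and the algorithm never learns it. The depth restriction applies only to the benchmark.

\subsection{Extensions}
{\bf High probability.} The AUC lies in $[0,1]$, so one run comes within $\epsilon$ of the right side of \eqref{eq:main} with probability at least $\epsilon$. Perform $O(\epsilon^{-1}\log(2/\delta))$ runs and select one on fresh data. This gives \eqref{eq:main} with probability $1-\delta$, without the expectation and with $3\epsilon$ in place of $\epsilon$.

{\bf Networks with critical points.} Suppose $\fl_c(h)\le(Lc)^\nu$ for all $c$, where $L\ge1$ and $\nu>0$. Take $c=\epsilon^{1/\nu}/L$ in Theorem~\ref{thm:gauss}. For fixed $\Lambda$ and $L$, the error is at most $3\epsilon$ and the exponent is $O(\epsilon^{-O(1/\nu)}\log^2(K/\epsilon))$.

{\bf Known normalizing flows.} Suppose $Q$ is the image of $\gamma$ under a known invertible map $H$, built from layers \eqref{eq:net} with the same activation and bounds. Then $h\circ H\in\cH_{2\Lambda}$. So Theorem~\ref{thm:gauss} applies to the inputs $H^{-1}(x)$ at any depth, with flatness measured for $h\circ H$.

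\section{Lower Bounds}
An SQ algorithm submits functions $\R^d\times\{\pm1\}\to[-1,1]$ and receives their expectations up to a requested tolerance. Estimating an expectation to tolerance $\tau$ takes about $\tau^{-2}$ examples.

\begin{thm}\label{thm:lb}
There are absolute constants $c_0,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$, and let $(\cH,k)$ be one of the following:
\begin{itemize}
\item[(a)] the invertible residual tanh networks in $\cH_2$, with $k=\lfloor c_0\log^2(1/\epsilon)\rfloor$;
\item[(b)] the tanh networks in $\cH_2$ with two hidden units, with $k=\lfloor c_0/\epsilon\rfloor$;
\item[(c)] the networks of (a) with ReLU in place of tanh, with $k=\lfloor c_0/\epsilon\rfloor$.
\end{itemize}
Let $d\ge k^4$. Suppose that for every distribution with feature marginal $\gamma$ and $p=1/2$, an SQ algorithm returns with probability at least $1/2$ a scorer, of any form, with AUC at least $\sup_{h\in\cH}\AUC(h)-\epsilon$. Then it makes more than $e^{d^{1/3}}$ queries or uses a tolerance below $d^{-k/8}$.
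\end{thm}
\textbf{Remark}: Part (a) matches Theorem~\ref{thm:gauss}. Its networks have one hidden unit, so for fixed $\Lambda$ unlimited width and depth cost only a constant factor in the exponent. Part (b) shows that the term $\fl_c(h)$ cannot be dropped. Part (c) shows that smoothness cannot be dropped either, even when the gradient stays away from zero.

\section{Conclusion}
We have shown that the true AUC of smooth deep networks without flat regions can be matched in quasi-polynomial time under arbitrary labels. For Gaussian features we have found the optimal dependence of the exponent on $\epsilon$ in the SQ model. The results concern complexity and do not give a practical training method: the constants grow quickly with $\Lambda$, and the output does not have the architecture of the benchmark. It remains open whether Theorem~\ref{thm:gen} holds at unbounded depth.

\appendix
\section{Appendix}
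For a tensor field $f$, write $\|f\|_2=(\E_\gamma\|f\|_F^2)^{1/2}$. We use two standard Gaussian facts \citep[Sections 1.2 and 1.3]{nualart}. They hold when the functions and derivatives involved are continuous and grow at most polynomially. First, if $f_n$ is the degree-$n$ Hermite component of $f$, then
\begin{equation}\label{eq:herm}
\|\nabla^mf\|_2^2=\sum_{n\ge m}\frac{n!}{(n-m)!}\|f_n\|_2^2 .
\end{equation}
Second, the divergence $\delta Y=\langle x,Y\rangle-\operatorname{div}Y$ of a vector field $Y$ satisfies
\begin{equation}\label{eq:div}
\E_\gamma\langle\nabla f,Y\rangle=\E_\gamma[f\,\delta Y],\qquad \|\delta Y\|_2^2\le\|Y\|_2^2+\|\nabla Y\|_2^2 .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:saddle}}
(i) Let $x'\sim Q$. Breaking ties at random gives a uniform variable $U$ on $[0,1]$ with $R_h(x')=\E[U\mid h(x')]$. By Jensen's inequality, $\E_Q(R_h-t)_+\le(1-t)^2/2$. Since $(q-t)_+\le(R_h-t)_++(q-\rho)_+$, we get $\Gamma(q)\le\E_Q(q-\rho)_+$. Also $\min(q,1)\ge\min(q,\rho)=\rho-(\rho-q)_+$.

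(ii) Let $P_i,Q_i$ be the masses of the set on which $q$ takes its $i$-th value $q_i$. On that set put $r=P_i/Q_i\in[0,\infty]$, with $0/0=0$. Use the scorer $\arctan r$, and let $R$ be its rank function, with values $R_i$. If $U_s=\{r>s\}$ has $Q$-mass $w$, then $\E_Q[R1_{U_s}]=w-w^2/2$. Taking $t=1-w$ gives
\[
\E_Q[q1_{U_s}]\le\E_Q(q-t)_++tw\le\Gamma(q)+w-w^2/2 .
\]
Subtract and integrate over $s\in[0,M]$ to obtain $\sum_i\min(P_i,MQ_i)(q_i-R_i)\le M\Gamma(q)$. The remaining masses $(P_i-MQ_i)_+$ lie on $U_M$ and sum to at most one. Since $Q(U_M)\le1/M$, we have $R\ge1-1/M\ge q-1/M$ on $U_M$. Hence $\E_P(q-R)\le M\Gamma(q)+1/M$. \qed

\subsection{Proof of Lemma~\ref{lem:der}}
For $f:\R\to\R$ and $g:\R^d\to\R$, composing Taylor expansions gives
\begin{equation}\label{eq:chain}
\frac{\nabla^k(f\circ g)}{k!}=\sum_{j=1}^k\frac{f^{(j)}(g)}{j!}\sum_{\substack{k_1+\dots+k_j=k\\ k_i\ge1}}\operatorname{Sym}\Big(\frac{\nabla^{k_1}g}{k_1!}\otimes\dots\otimes\frac{\nabla^{k_j}g}{k_j!}\Big).
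\end{equation}
The symmetrization $\operatorname{Sym}$ does not increase the Frobenius norm.

Fix $x$. For a smooth map $u:\R^d\to\R^n$, let $T_k$ be the linear map $v\mapsto\nabla^k\langle v,u\rangle(x)/k!$. Let $\|T_k\|$ be its operator norm from the Euclidean norm to the Frobenius norm. Put $[u]=\sum_{k\ge1}\|T_k\|a^{-k}$. This quantity is subadditive, $[Wu+b]\le\|W\|[u]$, and $[u_0]=1/a$.

Apply \eqref{eq:chain} to each summand of $\langle v,\sigma(u)\rangle$, where $\|v\|\le1$. Before symmetrization, the term indexed by $(k_1,\dots,k_j)$ is
\[
\frac1{j!}(T_{k_1}\otimes\dots\otimes T_{k_j})\Big(\sum_{i=1}^nv_i\,\sigma^{(j)}(\langle e_i,u(x)\rangle)\,e_i^{\otimes j}\Big).
\]
The tensors $e_i^{\otimes j}$ are orthonormal, so the argument has norm at most $j!\Lambda^j$ for every width $n$. Operator norms multiply under tensor products of Hilbert spaces. The term therefore has norm at most $\Lambda^j\prod_i\|T_{k_i}\|$. Summing gives
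\[
[\sigma(u)]\le\sum_{j\ge1}(\Lambda[u])^j .
\]
If $[u_{l-1}]\le1/(2\Lambda^2)$, it follows that $[u_l]\le(1+2\Lambda^2\|V_l\|)[u_{l-1}]$. By induction,
\[
[u_l]\le a^{-1}\exp\Big(2\Lambda^2\sum_{i\le l}\|V_i\|\Big)\le\frac1{2\Lambda^2}\qquad\text{for all }l.
\]
In particular $[h]\le1$, which implies \eqref{eq:der}. The terms with $k=1$ also show that every $u_l$ is $a$-Lipschitz. \qed

We record two consequences of \eqref{eq:chain}. Suppose that at a given point $\|\nabla^kg\|_F\le k!\,b^k$ for all $k\ge1$, and let $L\ge1$. The integer $k$ has $2^{k-1}$ compositions, and $k!/j!\le m^{k-j}$ for $j\le k\le m$. Hence, at that point,
\begin{align}
|f^{(j)}(g)|\le j!L^j\ \ (j\ge1)&\ \Longrightarrow\ \|\nabla^k(f\circ g)\|_F\le k!(2bL)^k\ \ (k\ge1),\label{eq:c1}\\
|f^{(j)}(g)|\le(Lm)^j\ \ (1\le j\le m)&\ \Longrightarrow\ \|\nabla^k(f\circ g)\|_F\le(2bLm)^k\ \ (1\le k\le m).\label{eq:c2}
\end{align}

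\subsection{Proof of Lemma~\ref{lem:rank}}
Let $n=m+2$, $w=\|\nabla h\|^2$ and $O=\{w>c^2/4\}$. On $O$ define $U=\nabla h/w$, so that $\langle U,\nabla h\rangle=1$.

\emph{Step 1: the vector field.} Call a field $f$ $b$-regular on a set if $\|\nabla^kf\|_F\le k!\,b^{k+1}$ there for all $k\ge0$, where $b\ge1$. By \eqref{eq:der}, $\nabla h$ is $2a$-regular on $\R^d$. The Frobenius norm of a contraction of two tensors is at most the product of their norms. By the Leibniz rule, the $k$-th derivative of a product or inner product of two $b$-regular fields thus has norm at most $(k+1)!\,b^{k+2}$. Such a product is $2b^2$-regular. In particular $w$ is $8a^2$-regular on $\R^d$, which gives $\|\nabla^kw\|_F\le k!(64a^4)^k$ for $k\ge1$.

On $O$, \eqref{eq:c1} applies to $1/w$ with $L=16/c^4$. One more product shows that $U$ is $b$-regular on $O$, with $b$ polynomial in $a/c$.

\emph{Step 2: the cutoff.} Fix a smooth probability density supported on $[-1,1]$, and rescale it to $[-c^2/(4n),c^2/(4n)]$. Let $\chi$ be the convolution of $1_{[3c^2/4,\infty)}$ with $n$ copies of it. Then $0\le\chi\le1$, $\chi=0$ on $(-\infty,c^2/2]$, and $\chi=1$ on $[c^2,\infty)$. Placing each derivative on a different factor gives $\|\chi^{(j)}\|_\infty\le(O(n)/c^2)^j$ for $j\le n$.

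Put $\omega_0=\chi(w)$ and $\Omega=2bn$. By \eqref{eq:c2}, after enlarging $b$ to another polynomial in $a/c$, we have $\|\nabla^k\omega_0\|_F\le\Omega^k$ everywhere for $0\le k\le n$.

\emph{Step 3: integration by parts.} Assume first that $Z=0$. Define $\omega_{j+1}=\delta(\omega_jU)$. Each $\omega_j$ is supported in the closed set $\{w\ge c^2/2\}\subset O$. So $\omega_jU$ extends smoothly by zero, and all its derivatives grow at most polynomially. We claim that
\begin{equation}\label{eq:ind}
\|\nabla^k\omega_j\|_2\le(6b)^j\Omega^{j+k}\qquad\text{whenever }j+k\le n .
\end{equation}
This holds for $j=0$. Assume it for some $j<n$, and let $Y=\omega_jU$. For $k\le n-j$, the Leibniz rule and $\binom ki\, i!\le n^i$ give
\[
\|\nabla^kY\|_2\le\sum_{i=0}^kn^ib^{i+1}(6b)^j\Omega^{j+k-i}\le2b\,(6b)^j\Omega^{j+k}.
\]
Direct differentiation gives $\partial_i\delta Y=\delta(\partial_iY)+Y_i$. Iterate this identity and apply the inequality in \eqref{eq:div} to each component. For $k\le n-j-1$ we obtain
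\[
\|\nabla^k\delta Y\|_2\le\|\nabla^kY\|_2+\|\nabla^{k+1}Y\|_2+k\|\nabla^{k-1}Y\|_2\le(6b)^{j+1}\Omega^{j+k+1}.
\]
This proves \eqref{eq:ind}. For real $t$, the identity in \eqref{eq:div} gives
\[
\mathrm it\,\E_\gamma[\omega_je^{\mathrm ith}]=\E_\gamma\langle\nabla e^{\mathrm ith},\omega_jU\rangle=\E_\gamma[\omega_{j+1}e^{\mathrm ith}].
\]
Applying it $n$ times, and using \eqref{eq:ind} with $j=n$ and $k=0$, yields
\begin{equation}\label{eq:four}
|\E_Q[\omega_0e^{\mathrm ith}]|\le\min\{1,(\Omega_1/|t|)^n\},\qquad\Omega_1=12b^2n .
\end{equation}
For general $Z$, condition on $Z=z$. The function $h(z+\cdot)$ satisfies \eqref{eq:der}, and its cutoff is $\omega_0(z+\cdot)$. So \eqref{eq:four} holds conditionally, and hence on average.

\emph{Step 4: the distribution function.} Let $F(s)=\E_Q[\omega_01_{\{h\le s\}}]$. By \eqref{eq:four} and Fourier inversion, $F\in C^m$. For $1\le j\le m$,
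\[
\|F^{(j)}\|_\infty\le\frac1{2\pi}\int|t|^{j-1}\min\{1,(\Omega_1/|t|)^n\}\,dt=\frac{\Omega_1^j}{\pi}\Big(\frac1j+\frac1{n-j}\Big)\le(36b^2m)^j .
\]
Since $F$ is continuous, ties have zero mass under the weight $\omega_0$. Therefore
\[
R_h(x)-F(h(x))=\E_{x'\sim Q}\Big[(1-\omega_0(x'))\big(1_{\{h(x')<h(x)\}}+\tfrac121_{\{h(x')=h(x)\}}\big)\Big].
\]
This lies in $[0,\fl_c(h)]$, because $\omega_0=1$ wherever $\|\nabla h\|\ge c$. Take $\beta=36b^2$. \qed

\subsection{Proof of Lemma~\ref{lem:alg}}
Let $\theta^*$ consist of the Hermite coefficients of $q$, followed by $1$. Then $\theta^*\in\Theta$. The function $q_{\theta^*}$ equals $q$, except that it equals $1\ge\rho$ on $\{\|\Psi\|^2>NM^2\}$. By Markov's inequality that set has $Q$-mass at most $M^{-2}$. Proposition~\ref{prop:saddle}(i) gives
\begin{equation}\label{eq:comp}
J(q_{\theta^*})\ge\E_P\rho-\E_P(\rho-q)_+-M\,\E_Q(q-\rho)_+-1/M .
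\end{equation}

Between consecutive grid points, the convex function $t\mapsto\E_Q(q_\theta-t)_+$ lies below its chord. The function $-(1-t)^2/2$ exceeds its chord by at most $1/(8M^2)$. Thus
\[
J(q_\theta)\le\min_{\alpha\in\mathcal A}\E\cL(\theta,\alpha;x,x')\le J(q_\theta)+1/(8M).
\]
We use the following result \citep[Section 3.1]{njls}. Consider a concave-convex problem on a product of compact convex sets of diameter $D_0$, with unbiased stochastic super- and subgradients bounded by $G_0$. After $T$ projected steps of size $\eta$, the averaged iterate has expected duality gap $O(D_0^2/(\eta T)+\eta G_0^2)$. Here $\|\psi\|\le M\sqrt N$ and $|q_\theta|\le\sqrt2NM$, so $D_0^2=O(N)$ and $G_0^2=O(N^2M^5)$. The gap is $O(1/M)$, and therefore $\E J(q_{\bar\theta})\ge J(q_{\theta^*})-O(1/M)$.

Clipping to $[0,1]$ does not decrease $J$, and rounding down decreases it by at most $1/M$. By Proposition~\ref{prop:saddle}(ii), some function of $\bar q$ has $A$-value at least $J(q_{\bar\theta})-2/M$.

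It remains to analyze the table. Two distinct values $s,t$ of $\bar q$ contribute $\hat P_s\hat Q_t$, $\hat P_t\hat Q_s$, or their average to the empirical version of $A$, depending on how they are ordered. The scorer $\hat h$ attains the largest contribution for every pair. So it maximizes the empirical $A$ among functions of $\bar q$. Uniformly over these functions, the empirical and true values differ by at most the sum of the total variation errors of $\hat P$ and $\hat Q$. That sum has expectation at most $\sqrt{(M+1)/T}=O(1/M)$. Combining these bounds with \eqref{eq:comp} proves the inequality. The running time follows from $\dim\Psi\le(d+1)^k\le N$. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}
Let $m=\lceil\log(KM^2)\rceil$, and note that $K\ge1$. Take $F$ from Lemma~\ref{lem:rank} with $Z=0$, and put $\rho=F\circ h$. By Lemma~\ref{lem:der} and \eqref{eq:c2}, $\|\nabla^m\rho\|_F\le(2a\beta m)^m$ everywhere.

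Choose $C$ so that $k\ge2(2ea\beta m)^2$; in particular $k\ge2m$. Let $q$ be the Hermite truncation of $\rho$ at degree $k$. For $n>k$ we have $n!/(n-m)!\ge(k/2)^m$. So \eqref{eq:herm} gives
\[
\|\rho-q\|_2\le\big(2a\beta m\sqrt{2/k}\big)^m\le e^{-m}\le\frac1{KM^2}.
\]
By Cauchy--Schwarz, $\E_P(\rho-q)_+\le K\|\rho-q\|_2\le1/M$. Likewise $M\E_Q(q-\rho)_+\le1/M$. Moreover $\|q\|_2\le1$ and $\E_\gamma\|\Psi\|^2=\binom{d+k}k\le N$. Lemmas~\ref{lem:rank} and~\ref{lem:alg} now give
\[
\E A(\hat h)\ge A(h)-\fl_c(h)-(C_0+2)/M\ge A(h)-\fl_c(h)-\epsilon/2 .
\]
Since $1-\pi_0\ge1/2$, \eqref{eq:A} yields \eqref{eq:main}. Finally $M\le2^{O(k)}$, which gives the running time. \qed

\subsection{Proof of Theorem~\ref{thm:gen}}
For an integer $s\ge2$, call a function $u$ \emph{$(k,s)$-enclosed} if there are polynomials $\tilde u$ and $r$ of degree at most $k$ with
\[
|u-\tilde u|\le r\ \text{ on }\R^d,\qquad\|r\|_{L^s(Q)}\le e^{-s}.
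\]

\begin{lem}\label{lem:enc}
Suppose Assumption~\ref{ass}(b) holds. Let $L\ge1$ and $m=2s$. Let $u$ be $L$-Lipschitz, and let $f\in C^m(\R)$ satisfy $\|f^{(j)}\|_\infty\le(Lm)^j$ for $j\in\{1,m\}$. There is an even integer $\ell\le C(L,\Lambda)s^3$ such that, if $u$ is $(k,\ell s)$-enclosed, then $f\circ u$ is $(k\ell,s)$-enclosed.
\end{lem}
\begin{proof}
After shifts we may assume $\E_Qu=0$ and $f(0)=0$. The variable $u(G(\zeta)+\xi)$ is an $L(\Lambda+1)$-Lipschitz function of a standard Gaussian vector. Gaussian concentration and the enclosure give $\|\tilde u\|_{L^{\ell s}(Q)}\le C_1\sqrt{\ell s}$, where $C_1=C_1(L,\Lambda)\ge1$. Put $R=4eC_1\sqrt{\ell s}$. Choose an even $\ell=O(s^3)$ with $\ell\ge e\pi RLm$. In particular $\ell\ge2m$.

Jackson's theorem \citep[Chapter 4]{cheney} gives, for $\ell\ge2m$, a polynomial $f_\ell$ of degree at most $\ell$ with $|f-f_\ell|\le(\pi R/\ell)^m\|f^{(m)}\|_\infty$ on $[-R,R]$. This error is at most $e^{-m}$. On that interval $|f_\ell|\le LmR+1\le\ell$. For $|z|\ge R$, Chebyshev's extremal inequality gives $|f_\ell(z)|\le\ell(2|z|/R)^\ell$. Also $|f(z)|\le Lm|z|\le\ell(2|z|/R)^\ell$ there. Since $2\ell\le2^\ell$ and $\ell$ is even,
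\[
|f(z)-f_\ell(z)|\le e^{-m}+(4z/R)^\ell\qquad\text{for all }z\in\R .
\]
Consequently $|f(u)-f_\ell(\tilde u)|\le Lm\,r+e^{-m}+(4\tilde u/R)^\ell$. The right side is a polynomial of degree at most $k\ell$. Its $L^s(Q)$ norm is at most $\ell e^{-\ell s}+e^{-2s}+e^{-\ell}\le e^{-s}$.
\end{proof}

\emph{Step 1: enclosing the network.} Consider integers $s\ge\max(2,\log(2B\Lambda))$. Take an affine combination of at most $2B$ functions that are $(k,2s)$-enclosed, with linear coefficients bounded by $\Lambda$. By the triangle inequality it is $(k,s)$-enclosed.

The input coordinates are $(1,s)$-enclosed for every $s$. Every pre-activation is $a\Lambda$-Lipschitz by the proof of Lemma~\ref{lem:der}, and $\|\sigma^{(j)}\|_\infty\le(\Lambda m)^j$ for $j\le m$. So we may alternate the affine step with Lemma~\ref{lem:enc}. By induction on $l\le D$, each coordinate of $u_l$ is $(s^{C_l},s)$-enclosed for all such $s$, where $C_l$ depends only on $l$ and $\Lambda$.

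\emph{Step 2: enclosing the rank.} Fix $s=\lceil\log(2B\Lambda M^2)\rceil$. Take $F$ from Lemma~\ref{lem:rank} with $m=2s$ and $Z=G(\zeta)$. Apply Lemma~\ref{lem:enc} to $u=h$ and $f=F$, with $L=\max(a,\beta)$. For a suitable $C(\Lambda,c,D)$, it shows that $\rho=F\circ h$ is $(k,s)$-enclosed, say by $\tilde\rho$ and $r$. The polynomial $q=\tilde\rho+r$ satisfies $\rho\le q\le\rho+2r$ everywhere. Thus, whatever $P$ is,
\[
\E_P(\rho-q)_+=0,\qquad M\,\E_Q(q-\rho)_+\le2Me^{-s}\le1/M,\qquad\|q\|_{L^2(Q)}\le2 .
\]

\emph{Step 3: the conditions on $N$.} For a polynomial $f$ of degree at most $k$, \eqref{eq:herm} gives $\|\nabla^jf\|_2\le j!\binom kj\|f\|_2$. Taylor's formula then yields
\begin{equation}\label{eq:shift}
\|f(z+\cdot)\|_2\le(1+\|z\|)^k\|f\|_2\qquad\text{for all }z\in\R^d.
\end{equation}
Gaussian concentration, applied to each coordinate, gives $(\E\|Z\|^{2k})^{1/(2k)}=O(\Lambda\sqrt{dk})$. Hence, for $C$ large enough,
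\[
\E_Q\|\Psi\|^2\le(d+1)^k\,\E(1+\|Z\|)^{2k}\le N .
\]
By Markov's inequality, some $z$ satisfies both $\|z\|=O(\Lambda\sqrt d)$ and $\|q(z+\cdot)\|_2\le4$. Applying \eqref{eq:shift} to $q(z+\cdot)$ with the shift $-z$ gives $\|q\|_2^2\le16(1+\|z\|)^{2k}\le N$. So Lemma~\ref{lem:alg} applies, and we conclude as in the proof of Theorem~\ref{thm:gauss}. \qed

\subsection{Proof of Theorem~\ref{thm:lb}}
Take $Q=\gamma$. In this proof $Z$ and $Z'$ are standard normal scalars with density $\varphi$, and $\lambda$ is a large real number.

\emph{Step 1: the labels.} Let $s(z)$ be one of $\sin\lambda z$ and $\pm\cos\lambda z$, and let $k\le\lambda^2/16$. The squared moduli of the Hermite coefficients of $e^{\mathrm i\lambda z}$ are the Poisson probabilities $e^{-\lambda^2}\lambda^{2n}/n!$. Their sum over $n\le k$ is at most $e^{k-(1-1/e)\lambda^2}\le e^{k-\lambda^2/2}$.

For a polynomial $f$ of degree at most $k$, hypercontractivity gives $\|f\|_4\le3^{k/2}\|f\|_2$. H\"older's inequality then gives $\|f\|_2\le3^k\|f\|_1$. Therefore
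\[
|\E[s(Z)f(Z)]|\le3^ke^{k/2-\lambda^2/4}\|f\|_1\le e^{-\lambda^2/8}\|f\|_1 .
\]
By the Hahn--Banach theorem there is a function $r$ with $\|r\|_\infty\le e^{-\lambda^2/8}$ such that $g=(s-r)/2$ is orthogonal to all these polynomials. In particular $|g|\le1$ and $\E g(Z)=0$.

For a unit vector $v$, draw labels with $\E[y\mid x]=g_v(x):=g(\langle v,x\rangle)$. Then $p=1/2$ and $dP/d\gamma=1+g_v$. By \eqref{eq:A},
\begin{equation}\label{eq:adv}
\AUC(h)=\tfrac12+2\,\E_\gamma[g_vR_h].
\end{equation}

\emph{Step 2: a good network.} In each case we choose $\lambda$ and $h\in\cH$ with $\E_\gamma[g_vR_h]\ge2\epsilon$. Let $v'$ be a unit vector orthogonal to $v$. Write $\bar R(z)=\E[R_h(x)\mid\langle v,x\rangle=z]$.

(a) Let $b=e^{-\pi\lambda/2}$ and $h(x)=\langle v',x\rangle+b\tanh\langle v,x\rangle$. This is the block $x\mapsto x+bv'\tanh\langle v,x\rangle$ followed by the output vector $v'$. It belongs to $\cH_2$, because $|\tanh|\le1$ on the strip $|\operatorname{Im}z|\le\pi/4$. Taylor expansion of $\Phi$ gives, uniformly in $z$,
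\[
\bar R(z)=\E\,\Phi\Big(\frac{b(\tanh z-\tanh Z')}{\sqrt2}\Big)=\frac12+\frac{b\tanh z}{2\sqrt\pi}+O(b^3).
\]
Move the contour of $\int e^{\mathrm i\lambda z}\tanh(z)\varphi(z)\,dz$ to $\operatorname{Im}z=\pi$. It crosses one pole, at $\mathrm i\pi/2$, where $\tanh$ has residue one. Hence
\[
\E[\sin(\lambda Z)\tanh Z]=\sqrt{2\pi}\,e^{\pi^2/8}\,b+O(b^2),\qquad\sqrt{2\pi}\,e^{\pi^2/8}>8 .
\]
Take $s(z)=\sin\lambda z$. For large $\lambda$ we get $\E[g(Z)\tanh Z]\ge4b$, and then $\E_\gamma[g_vR_h]\ge b^2$. Choose $\lambda=\pi^{-1}\log(1/(2\epsilon))$.

(b) Let $h(x)=\tanh(1+\langle v,x\rangle)+\tanh(1-\langle v,x\rangle)$. Both weight matrices have norm $\sqrt2$. This function is even and strictly decreasing in $|\langle v,x\rangle|$, so $\bar R(z)=2\Phi(-|z|)$.

(c) Let $h(x)=\langle v',x\rangle+\frac12\langle v,x\rangle_+$. Then $\bar R(z)=\E\,\Phi((z_+-Z'_+)/(2\sqrt2))$.

In (b) and (c), $\bar R$ is continuous and is smooth with bounded derivatives on each half-line. Its derivative has a jump $\kappa\ne0$ at the origin. Two integrations by parts and the Riemann--Lebesgue lemma give
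\[
\E[\cos(\lambda Z)\bar R(Z)]=-(\kappa\varphi(0)+o(1))/\lambda^2 .
\]
With $s(z)=-\operatorname{sign}(\kappa)\cos\lambda z$, we get $\E_\gamma[g_vR_h]\ge c_1/\lambda^2$ for an absolute constant $c_1>0$. Choose $\lambda^2=c_1/(2\epsilon)$.

In all three cases the stated $k$ is at most $\lambda^2/16$ when $c_0$ is small. By \eqref{eq:adv}, the best AUC in $\cH$ is at least $1/2+4\epsilon$.

\emph{Step 3: counting.} By taking $\epsilon_0$ small we may assume that $d$ is large and that $\tau:=d^{-k/8}\le\epsilon$. Hoeffding's inequality for random sign vectors gives a set $\mathcal V$ of $\lfloor e^{\sqrt d/4}\rfloor$ unit vectors with pairwise inner products at most $d^{-1/4}$ in absolute value. Let $\hat g_n$ be the Hermite coefficients of $g$. For distinct $u,v\in\mathcal V$,
\[
|\E_\gamma[g_ug_v]|=\Big|\sum_{n>k}\hat g_n^2\langle u,v\rangle^n\Big|\le d^{-(k+1)/4}\le\tau^2/2 .
\]
Suppose $|f|\le1$ and $|\E_\gamma[fg_v]|>\tau$ for $n$ vectors $v\in\mathcal V$. Sum these $g_v$ with suitable signs and apply Cauchy--Schwarz. This gives $n^2\tau^2\le n+n^2\tau^2/2$, so $n\le2/\tau^2$.

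Now suppose the algorithm makes at most $e^{d^{1/3}}$ queries, all of tolerance at least $\tau$. Write each query as $f_0(x)+yf_1(x)$, where $|f_1|\le1$. Let the oracle answer $\E_\gamma f_0$ whenever this is valid, which is the case if $|\E_\gamma[f_1g_v]|\le\tau$.

Fix the random seed and consider the run in which every answer is $\E_\gamma f_0$. Its queries, its output $\hat h$, and the function $R_{\hat h}$ do not depend on $v$. Hence, for all but $(e^{d^{1/3}}+1)\cdot2d^{k/4}$ vectors $v\in\mathcal V$, this run is the actual run and $|\E_\gamma[g_vR_{\hat h}]|\le\tau$. Since $k\le d^{1/4}$, the exceptions make up less than half of $\mathcal V$. For every other $v$, \eqref{eq:adv} gives $\AUC(\hat h)\le1/2+2\epsilon$, so the algorithm fails. Averaging over the seed yields a vector $v$ for which it succeeds with probability below $1/2$, a contradiction. \qed

\end{document}
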